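\documentclass[a4paper,3p,sort&compress,final]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{lemmaA}{Lemma A}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Compressing a Waring decomposition below its rank can square the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tucker compression to dimension $R$ changes the condition number of a Waring decomposition of rank $R$ and order $D$ by at most a factor $\sqrt D$. For $D\ge3$ and $R\ge4(D-1)^2$, we show that no further dimension can be saved. There are decompositions whose condition number is at least squared, up to a constant, by every compression to a lower dimension that has bounded distortion on the planes spanned by two factors. For a random projection to dimension $R-1$, the exponent $2$ is sharp. If $D=3$ or $D\ge4$ is even, the least dimension in which a finite condition number can always be kept finite is $2R/D+O(1)$.
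\end{abstract}

\maketitle

\section{Introduction}

Large tensors are often compressed before they are decomposed. Consider a \emph{Waring decomposition (WD)} $\mathcal A=\sum_{r=1}^R\alpha_r a_r^{\otimes D}$ of a real symmetric tensor of order $D\ge3$ and symmetric rank $R$, with \emph{factors} $\fa=(a_1,\dots,a_R)$ in $\RR^n$. A linear map $P:\RR^n\to\RR^m$ turns it into a decomposition of $P^{\otimes D}\mathcal A$ with factors $P\fa=(Pa_1,\dots,Pa_R)$. Three choices of $P$ are natural:
\begin{enumerate}
\item In a \emph{Tucker compression}, $P$ is an isometry on the span of the factors. This is always possible with $m=R$.
\item In a \emph{truncation}, $P$ projects onto the $m$ dominant left singular vectors of $[a_1\ \cdots\ a_R]$.
\item In a \emph{random projection}, $P$ is uniformly distributed on the $m\times n$ matrices with orthonormal rows.
\end{enumerate}
The last two allow any $m<R$. We study how much this costs in numerical sensitivity.

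We write symmetrised tensor products by juxtaposition and use the Frobenius norm, so that $\norm{FG}\le\norm F\norm G$. The tangent vectors to the Veronese manifold at $a^D$ are the tensors $wa^{D-1}$. The condition number of Breiding and Vannieuwenhoven \cite{BV}, the inverse of the least singular value of the Terracini matrix, is therefore
\begin{equation}\label{eq:kappa}
\kappa(\fa)=\sup_{(w_1,\dots,w_R)\ne0}\frac{\bigl(\sum_r\norm{w_ra_r^{D-1}}^2\bigr)^{1/2}}{\norm{\sum_r w_ra_r^{D-1}}}\in[1,\infty].
\end{equation}
It does not change when the factors are rescaled. We use \eqref{eq:kappa} for every tuple of vectors, whether or not its length is minimal, and put $\kappa=\infty$ if a vector is zero. A tuple is \emph{well-posed} if $\kappa<\infty$ and \emph{ill-posed} otherwise.

Dewaele, Breiding and Vannieuwenhoven \cite[Theorem 1.1]{DBV} proved that replacing $\RR^n$ by a subspace containing the factors changes $\kappa(\fa)$ by at most a factor $\sqrt D$. For the canonical polyadic decomposition (CPD), they obtained exact invariance \cite{DBV2}. We may thus assume $n=R$.

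One might hope to compress much further. By the Alexander--Hirschowitz theorem \cite{AH}, $R$ generic factors are well-posed in a dimension of order $R^{1/(D-1)}$. Random modewise maps preserve norms on the span of incoherent rank-one tensors \cite{INRZ}, and under rank assumptions they preserve uniqueness \cite{SK,STBV}. These results do not compare condition numbers, and we know of no such comparison for maps that reduce the span of the factors.

An arbitrary linear map can send independent factors anywhere, so a lower bound requires $P$ to retain some of their geometry. We call $P$ \emph{$\eta$-faithful} to $\fa$ if $\norm P\le1$ and $\norm{Pv}\ge\eta\norm v$ for every $v$ in the span of two factors. A random projection with $m\ge2$ is almost surely injective on a given plane. By rotational invariance, it is $\eta$-faithful with probability at least $0.99$ for some $\eta>0$ depending only on $R$ and $m$. Our main result shows that the dimension reached in \cite{DBV} cannot be lowered.

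\begin{theorem}\label{thm:lower}
Let $D\ge3$, and let $R\ge3$ be a multiple of $D-1$ or at least $4(D-1)^2$. There are constants $c,C,t_0>0$, depending only on $D$ and $R$, and bases $\fa(t)$ of $\RR^R$ for $0<t\le t_0$, with the following properties.
\begin{enumerate}
\item We have $c/t\le\kappa(\fa(t))\le C/t$.
\item If $m<R$ and $P:\RR^R\to\RR^m$ is $\eta$-faithful to $\fa(t)$, then
$$\kappa(P\fa(t))\ge c\,\eta^D\,\kappa(\fa(t))^2.$$
\end{enumerate}
\end{theorem}

Since these factors are independent, Kruskal's theorem shows that they give the unique WD and the unique CPD of their tensor. The map $P$ may depend on $\fa(t)$. When one dimension is removed, there is a matching upper bound for all decompositions.

\begin{theorem}\label{thm:upper}
Let $D\ge3$, $R\ge5$ and $0<\rho<1$. Let $\fa$ be a well-posed tuple of $R$ vectors in $\RR^R$, and let $P$ be a random projection to $\RR^{R-1}$. With probability at least $1-\rho$,
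$$\kappa(P\fa)\le(R/\rho)^{c_D}\,\kappa(\fa)^2,$$
where $c_D$ depends only on $D$.
\end{theorem}

For $D=3$, the assumption $R\ge5$ cannot be weakened to $R\ge4$, because four factors in $\RR^3$ are always ill-posed. As $m$ decreases further, the loss first remains polynomial and then becomes infinite.

\begin{theorem}\label{thm:threshold}
Let $D\ge3$ and $R\ge2$.
\begin{enumerate}
\item Suppose $1+2(R-1)/D<m<R$. There is a finite $\gamma=\gamma(D,R,m)$ such that, for every $0<\rho<1$ and every well-posed tuple $\fa$ of $R$ vectors in $\RR^R$, a random projection to $\RR^m$ satisfies $\kappa(P\fa)\le C\kappa(\fa)^\gamma$ with probability at least $1-\rho$. Here $C=C(D,R,m,\rho)$.
\item Put $K=\lfloor2R/D\rfloor$ if $D$ is even, $K=2\lfloor R/3\rfloor$ if $D=3$, and $K=\lfloor R/D\rfloor$ otherwise. There is a well-posed WD of rank $R$, which is the unique CPD of its tensor, such that $P\fa$ is ill-posed for every linear map $P$ to $\RR^m$ with $m<K$.
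\end{enumerate}
\end{theorem}

Hence the least dimension to which all well-posed WDs of rank $R$ can be compressed without becoming ill-posed lies between $K$ and $\lfloor2(R-1)/D\rfloor+2$. These numbers differ by at most two if $D=3$ or $D$ is even.

To summarise, let $\gamma^*(m)$ be the infimum of the exponents $\gamma$ for which, with one constant $C$, every WD of rank $R$ satisfies $\kappa(P\fa)\le C\kappa(\fa)^\gamma$ with probability at least $1/2$ under a random projection from $\RR^R$ to $\RR^m$. For $R\ge4(D-1)^2$, we have
$$
\gamma^*(R)=1,\qquad \gamma^*(R-1)=2,\qquad
2\le\gamma^*(m)<\infty\ \text{ if }\ 1+\tfrac{2(R-1)}D<m<R,\qquad
\gamma^*(m)=\infty\ \text{ if }\ m<K.
$$
We do not determine the finite values of $\gamma^*(m)$ for $m\le R-2$. For odd $D\ge5$, the two bounds on the dimension differ by a factor of about two.

Theorem \ref{thm:threshold} relies on an infinitesimal counterpart of the uniqueness theorem of Lovitz and Petrov \cite{LP}, which we prove in the appendix.

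\begin{proposition}\label{prop:minimal}
Let $D\ge3$. Suppose that $N$ nonzero vectors spanning a space of dimension $n$ form an ill-posed tuple whose proper subtuples are all well-posed. Then $2N\ge D(n-1)+2$.
\end{proposition}

The proof works over any field of characteristic zero. It thus confirms Conjecture 1.2 of Ballico and Brambilla \cite{BB}, who proved the cases $n=3$ and $n=4$.

Theorem \ref{thm:lower} has a practical consequence. The fast method for evaluating $\kappa$ in \cite{DBV} starts from a thin singular value decomposition of $[a_1\ \cdots\ a_R]$. Discarding a single small singular value in that step can make the method return a number of order at least $\kappa^2$; see Remark \ref{rem:trunc}.

In the proofs, we work with
$$\sigma(\fa):=\min\Bigl\{\bigl\|\textstyle\sum_r w_ra_r^{D-1}\bigr\| : \sum_r\norm{w_r}^2=1\Bigr\}.$$
For a unit vector $a$, we have $\norm w/\sqrt D\le\norm{wa^{D-1}}\le\norm w$. So for nonzero factors,
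\begin{equation}\label{eq:sigma}
\frac{\min_r\norm{a_r}^{D-1}}{\sqrt D\,\sigma(\fa)}\le\kappa(\fa)\le\frac{\max_r\norm{a_r}^{D-1}}{\sigma(\fa)}.
\end{equation}
We identify a symmetric tensor $F$ of order $d$ with the form $v\mapsto\langle F,v^d\rangle$. Its differential $\nabla F(a)$ is the linear form $w\mapsto\partial_wF(a)$, and
\begin{equation}\label{eq:dual}
\partial_wF(a)=d\,\langle F,wa^{d-1}\rangle.
\end{equation}

\section{Condition number of a WD compressed below its rank}

In this section, we prove Theorem \ref{thm:lower}. We choose factors whose tangent spaces generate, up to an error of order $t^2$, tensors $v_1x^{D-1},\dots,v_Rx^{D-1}$ with a common vector $x$. In fewer than $R$ dimensions, the $v_r$ become dependent, which produces a singular value of order at most $t^2$. The factors are perturbations of size $t$ of points on parallel lines with direction $x$.

Write $R=(D-1)N-b$ with $0\le b\le D-2$. We need a simplicial complex with $N$ faces, counting the empty one, of which exactly $b$ have three vertices and none has more. If $b=0$, take $N-1$ isolated vertices. Otherwise $R\ge4(D-1)^2$, so $N\ge4(b+1)$. Then take $b$ triangles with a common edge, which have $4(b+1)$ faces, and add isolated vertices.

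Let $k$ be the number of vertices and let $\Delta\subseteq\{0,1\}^k$ consist of the indicator vectors of the faces. The set
$$\Omega=\{(j,\beta)\in\mathbb N\times\Delta : j\le D-2,\ j+|\beta|\le D\}$$
has $R$ elements $\omega_1,\dots,\omega_R$ and is downward closed in $\mathbb N^{1+k}$. Let $U=\RR^{k+2}$, with coordinates $\zeta,\xi_0,\dots,\xi_k$. Put $u_r=(1,\omega_r)\in U$, and let $x$ be the unit vector in the direction of $\xi_0$.

\begin{lemma}\label{lem:grid}
The following hold for each $r$.
\begin{enumerate}
\item Some form of degree $D$ equals $1$ at $u_r$ and $0$ at all other $u_s$.
\item The differentials at $u_r$ of the forms of degree $D-1$ that vanish at all $u_s$ have common kernel $\RR u_r$.
\item There are scalars $p_r\ne0$, $\theta_r$, $b_{rs}$ and $c_{rs}$ such that
\begin{align}
(D-1)\,xu_r^{D-2}+\sum_s b_{rs}u_s^{D-1}&=p_r\,x^{D-1},\label{eq:id1}\\
xu_r^{D-1}+\sum_s c_{rs}u_s^{D}&=p_r\,(u_r+\theta_rx)\,x^{D-1}.\label{eq:id2}
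\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\zeta=1$. The Newton polynomials $N_\lambda=\prod_{i=0}^k\prod_{j=0}^{\lambda_i-1}(\xi_i-j)$ with $|\lambda|\le d$ are a basis of the polynomials of degree at most $d$. For $\omega\in\mathbb N^{1+k}$, we have $N_\lambda(\omega)\ne0$ exactly when $\lambda\le\omega$ coordinatewise. Hence the matrix $[N_\lambda(\omega)]_{\lambda,\omega\in\Omega}$ is triangular and invertible, which proves the first statement. It also follows that a polynomial vanishes on $\Omega$ exactly when its expansion involves only $\lambda\notin\Omega$. For the second statement, use the forms $\pi_i=\prod_{j=0}^{D-2}(\xi_i-j\zeta)$ for $0\le i\le k$.

For the third, let $\pi=\pi_0$ and $p_r=\partial_x\pi(u_r)\ne0$. Consider $\lambda=(j,\beta)\notin\Omega$ with $|\lambda|\le D$. If $j\ge D-1$, then $\pi$ divides $N_\lambda$. Otherwise $\beta\notin\Delta$, and $N_\lambda$ vanishes on every line $u_r+\RR x$. Thus a form $F$ of degree $D-1$ or $D$ that vanishes at all $u_s$ can be written as
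$$F=\pi\ell+F',$$
where $F'$ vanishes on these lines and has degree at most $D-2$ in $\xi_0$. In particular, $\partial_xF(u_r)=p_r\ell(u_r)$.

If $\deg F=D-1$, then $\ell$ is the constant $F(x)$, so $\partial_xF(u_r)=p_rF(x)$. If $\deg F=D$, then $\ell$ is linear and $\nabla F(x)=\ell+\ell(x)\nabla\pi(x)$. Evaluating at $u_r+\theta_rx$ with $\theta_r=-\partial_{u_r}\pi(x)/D$ gives $\ell(u_r)$. Therefore $\partial_xF(u_r)=p_r\,\partial_{u_r+\theta_rx}F(x)$.

A tensor of order $d$ that is orthogonal to all forms of degree $d$ vanishing at the $u_s$ lies in the span of the $u_s^d$. By \eqref{eq:dual}, the two cases give \eqref{eq:id1} and \eqref{eq:id2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $Y$ have an orthonormal basis $y_1,\dots,y_R$, with coordinate functions $y_1^*,\dots,y_R^*$. Define
$$a_r=u_r+ty_r\in U\oplus Y.$$
These vectors are independent, and we identify their span isometrically with $\RR^R$. By \cite[Theorem 1.1]{DBV}, we may estimate $\kappa(\fa)$ in $U\oplus Y$. We extend $P$ by zero on the orthogonal complement of the span. All implied constants depend only on $D$ and $R$.

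\emph{The upper bound on $\kappa(\fa)$.} Suppose $\norm{\sum_sw_sa_s^{D-1}}=\varepsilon$. By \eqref{eq:dual}, every fixed form $F$ of degree $D$ satisfies
\begin{equation}\label{eq:test}
\sum_s\partial_{w_s}F(a_s)=O(\varepsilon).
\end{equation}
Write $w_s=\lambda_sa_s+v_s+z_s$ with $\lambda_s\in\RR$, $v_s\in U\cap u_s^\perp$ and $z_s\in Y$. We bound the three parts in turn.

First, take $F=y_r^*g$, where $g$ is a form of degree $D-1$ on $U$ vanishing at all $u_s$. Then \eqref{eq:test} reads $t\,\partial_{v_r}g(u_r)=O(\varepsilon)$. Lemma \ref{lem:grid}(2) gives $v_r=O(\varepsilon/t)$ for all $r$. Second, the form in Lemma \ref{lem:grid}(1) gives $\lambda_r=O(\varepsilon/t)$.

Third, take $F=y_r^*y_j^*h$, where $h$ is a form of degree $D-2$ on $U$ with $h(u_r)=1$, and with $h(u_j)=0$ if $j\ne r$. Since $\nabla F(a_s)=O(t)$ for all $s$, the parts $\lambda_sa_s+v_s$ contribute $O(\varepsilon)$ to \eqref{eq:test}. The parts $z_s$ contribute $t\,y_j^*(z_r)$ if $j\ne r$, and twice this if $j=r$. So $z_r=O(\varepsilon/t)$. We conclude that $1/\sigma(\fa)=O(1/t)$, and $\kappa(\fa)\le C/t$ by \eqref{eq:sigma}.

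\emph{An approximate identity.} Note that $(u_s-(D-1)ty_s)\,a_s^{D-1}=u_s^D+O(t^2)$. Adding $ty_r$ times \eqref{eq:id1} to \eqref{eq:id2} therefore gives
$$
xa_r^{D-1}+\sum_s\Bigl(c_{rs}\bigl(u_s-(D-1)ty_s\bigr)+t\,b_{rs}\,y_r\Bigr)a_s^{D-1}
=p_r(a_r+\theta_rx)\,x^{D-1}+O(t^2).
$$
Combine these $R$ identities with the coefficients of a unit vector $\tau\in\RR^R$. The result is
\begin{equation}\label{eq:near}
\sum_sw_sa_s^{D-1}=\Bigl(\sum_r\tau_rp_r(a_r+\theta_rx)\Bigr)x^{D-1}+O(t^2),
\end{equation}
where $w_s=w_s^0+O(t)$ and $w_s^0=\tau_sx+\bigl(\sum_r\tau_rc_{rs}\bigr)u_s$.

Call an index $s$ \emph{paired} if the line $u_s+\RR x$ contains another point $u_{s'}$. In that case $w_s^0\in\spn(u_s,u_{s'})$. All indices are paired, except for one when $D=3$ and $b=1$.

We claim that $w_s^0\ne0$ for some paired $s$. Otherwise $\tau$ is supported on the unpaired index $r$, and $c_{rs}=0$ for all $s\ne r$. Then \eqref{eq:id2} reads $(x+c_{rr}u_r)u_r^2=p_r(u_r+\theta_rx)x^2$, which is impossible because $x$ and $u_r$ are independent. By compactness, there is a $c_0>0$ such that every unit vector $\tau$ has a paired index $s$ with $\norm{w_s^0}\ge c_0$.

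\emph{The lower bound on $\kappa(\fa)$.} From $R\ge(D-1)(k+1)$ and $R\ge3$, we get $R>k+2=\dim U$. So we can choose $\tau$ with $\sum_r\tau_rp_r(u_r+\theta_rx)=0$. Then \eqref{eq:near} gives $\sigma(\fa)=O(t)$ for small $t$, which completes the first statement.

\emph{The lower bound on $\kappa(P\fa)$.} Since $m<R$, we can choose $\tau$ with
$$\sum_r\tau_rp_r\,P(a_r+\theta_rx)=0.$$
Applying $P^{\otimes D}$ to \eqref{eq:near} gives $\sum_s(Pw_s)(Pa_s)^{D-1}=O(t^2)$. Take a paired $s$ with $\norm{w_s^0}\ge c_0$. The vector $w_s$ is within $O(t)$ of $\spn(a_s,a_{s'})$, so faithfulness gives $\norm{Pw_s}\ge c_0\eta-O(t)$.

Hence there is a $c_1>0$ such that $\sigma(P\fa)=O(t^2/\eta)$ whenever $t\le c_1\eta$. As $\norm{Pa_r}\ge\eta$, we then obtain from \eqref{eq:sigma} that $\kappa(P\fa)$ is at least a constant times $\eta^D/t^2$. If $t>c_1\eta$, the same holds because $\eta^D/t^2\le c_1^{-2}$ and $\kappa\ge1$. Together with $\kappa(\fa)\le C/t$, this proves the second statement.
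\end{proof}

\begin{remark}\label{rem:trunc}\normalfont
The matrix $[a_1\ \cdots\ a_R]$ is within spectral distance $t$ of a matrix of rank at most $k+2$. A truncation to any $m\ge k+2$, and in particular to $m=R-1$, moves each factor by at most $t$. It is therefore $(1-O(t))$-faithful, and Theorem \ref{thm:lower} applies to it when $m<R$.
\end{remark}

\begin{remark}\normalfont
Theorem \ref{thm:lower} also holds for the CPD condition number $\kappa_{\mathcal S}$ of the same decompositions. Since $\kappa_{\mathcal S}\ge\kappa$, it suffices to show $\kappa_{\mathcal S}(\fa)=O(1/t)$. A tangent vector to the Segre manifold at $a_r^{\otimes D}$ is $\sum_{d=1}^Da_r^{\otimes d-1}\otimes w_r^d\otimes a_r^{\otimes D-d}$. Suppose that the sum of these over $r$ has norm $\varepsilon$. Symmetrising gives $\sum_dw_r^d=O(\varepsilon/t)$ by the proof above. Antisymmetrising in two modes $d,d'$ and contracting the others with $y_r^*\otimes\zeta^{\otimes D-3}$ gives $(w_r^d-w_r^{d'})\wedge a_r=O(\varepsilon/t)$. So each tangent vector is $O(\varepsilon/t)$.
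\end{remark}

\section{Sharpness of the exponent}

By \eqref{eq:dual}, the number $1/(D\sigma(\fa))$ is the worst-case norm of the smallest form that has prescribed differentials of total norm one at the factors. To prove Theorem \ref{thm:upper}, we solve this interpolation problem before compression and delete one variable from the solution. The resulting error sits at a single factor. Repairing it with cubics alone would give the exponent $3$. We obtain the exponent $2$ from a differential operator modelled on the $\mathfrak{sl}_2$ proof of the Lefschetz property for monomial complete intersections \cite{Wat}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Scale the $a_r$ to unit length and put $\sigma=\sigma(\fa)\le1$. We may take $P$ to be the orthogonal projection onto $q^\perp$, where $q$ is uniform on the unit sphere. For each $r$, choose a linear form $\nu_r$ of norm one that vanishes at all $a_s$ with $s\ne r$. Number the factors so that $\delta:=|\nu_1(a_1)|$ is the smallest of the numbers $|\nu_r(a_r)|$.

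The density of $\nu_r(q)$ is at most $\sqrt R/2$. So with probability at least $1-\rho$,
$$|\nu_r(q)|\ge\eta:=\rho R^{-3/2}\qquad\text{for all }r.$$
We assume this from now on. Then $\norm{Pv}\ge\eta\norm v$ for $v\in\ker\nu_r$, and in particular $\norm{Pa_s}\ge\eta$ for all $s$. We write $A\lesssim B$ if $A\le(R/\eta)^{c}B$ for some $c$ depending only on $D$. By \eqref{eq:sigma}, it suffices to prove $1/\sigma(P\fa)\lesssim1/\sigma^2$. Put $e_r=\nu_r/\nu_r(q)$ and $\mu_r=e_r(a_r)$, so that
$$e_r(q)=1,\qquad\norm{e_r}\le1/\eta,\qquad|\mu_r|\ge\delta,\qquad|\mu_1|\le\delta/\eta.$$

Suppose first that $\delta\le2^{-D}\eta\sigma$. Replace $a_1$ by $a_1-\mu_1q$. This leaves $P\fa$ unchanged and moves $a_1^{D-1}$ by at most $2^{D-1}|\mu_1|\le\sigma/2$. The new tuple $\fa'$ thus has $\sigma(\fa')\ge\sigma/2$. It lies in $\ker\nu_1$, which $P$ maps onto $q^\perp$ with an inverse of norm at most $1/\eta$. Hence $\sigma(P\fa)\ge\eta^D\sigma/2$, as required.

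In the remaining case, $1/\delta\lesssim1/\sigma$. Let $S_d$ be the space of forms $F$ of degree $d$ with $\partial_qF=0$, which we identify isometrically with the forms on $q^\perp$. Fix $h_1,\dots,h_R\in S_1$ with $\sum_r\norm{h_r}^2=1$. It suffices to find
\begin{equation}\label{eq:goal}
F\in S_D\quad\text{with}\quad\nabla F(a_r)=h_r\ \text{ for all }r\quad\text{and}\quad\norm F\lesssim\frac1{\sigma\delta}.
\end{equation}

The forms $f_j=e_j-e_1$ for $2\le j\le R$ are a basis of $S_1$. In these coordinates, $a_j$ is $\mu_j$ times the unit vector with index $j$, and $a_1$ is $-\mu_1(1,\dots,1)$. On $S_d$, the derivative $\partial_j=\partial/\partial f_j$ equals $\mu_j^{-1}\partial_{a_j}$. Therefore $\norm{\partial_jg}\lesssim\norm g/\delta$ for $g\in S_d$ with $d\le D$. For $h\in S_1$, put $|h|=\max_j|\partial_jh|$. Then
\begin{equation}\label{eq:norms}
|h|\lesssim\norm h/\delta\qquad\text{and}\qquad|h(a_1)|\lesssim\delta\,|h|.
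\end{equation}
Let $\cost(h)$ be the least norm of a form in $S_D$ whose differential is $h$ at $a_1$ and zero at the other factors. This function is homogeneous and subadditive. We prove two bounds for it.

\emph{First bound.} For all $h\in S_1$,
\begin{equation}\label{eq:cost1}
\cost(h)\lesssim|h|/\delta^2.
\end{equation}
For distinct $i,j,l$, the cubic $f_if_jf_l$ has differential $\mu_1^2(f_i+f_j+f_l)$ at $a_1$ and zero at the other factors. Given four indices, each corresponding $f_j$ is a combination of the four triple sums with coefficients $\frac13,\frac13,\frac13,-\frac23$. As $R-1\ge4$, we obtain a cubic $C_h\in S_3$ with $\norm{C_h}\lesssim|h|/\delta^2$ whose differential is $h$ at $a_1$ and zero at the other factors. By Euler's identity, its value is $h(a_1)/3$ at $a_1$ and zero at the other factors.

Choose $\ell\in S_1$ with $\ell(a_1)=1$ and $\norm\ell\le1/\eta$, and set $h'=h-(1-3/D)\,h(a_1)\,\ell$. By \eqref{eq:norms}, we have $|h'|\lesssim|h|$. The form $\ell^{D-3}C_{h'}$ has differential $h'+\frac{D-3}3h'(a_1)\ell=h$ at $a_1$ and zero at the other factors. This proves \eqref{eq:cost1}.

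\emph{Second bound.} If $g\in S_{D-1}$ vanishes at $a_2,\dots,a_R$, then
\begin{equation}\label{eq:cost2}
\cost\bigl(\mu_1\nabla g(a_1)\bigr)\lesssim\norm g/\delta+|g(a_1)|/\delta^2.
\end{equation}
To see this, define
$$\Lambda g=\sum_if_i^2\,\partial_ig-(D-2)\Bigl(\sum_if_i\Bigr)g\in S_D.$$
It satisfies $\norm{\Lambda g}\lesssim\norm g/\delta$ and
$$\partial_j\Lambda g=2f_j\partial_jg+\sum_if_i^2\,\partial_i\partial_jg-(D-2)\Bigl(\sum_if_i\Bigr)\partial_jg-(D-2)g.$$
At each factor, all nonzero coordinates $f_i$ have a common value $\mu$. By Euler's identity, the second term equals $(D-2)\mu\,\partial_jg$ there.

At $a_r$ with $r\ge2$, the second and third terms cancel and the last is zero. The first is zero too: $f_j=0$ for $j\ne r$, while $f_r\partial_rg=(D-1)g=0$. So $\nabla\Lambda g(a_r)=0$. At $a_1$, all coordinates equal $-\mu_1$, and we find
$$\nabla\Lambda g(a_1)=\bigl((D-2)(R-2)-2\bigr)\,\mu_1\nabla g(a_1)-(D-2)\,g(a_1)\sum_jf_j.$$
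Here $(D-2)(R-2)-2\ge1$ and $|\sum_jf_j|=1$. Applying \eqref{eq:cost1} to the last term gives \eqref{eq:cost2}.

\emph{Conclusion.} There is a form $F_0$ on $\RR^R$ with $\nabla F_0(a_r)=h_r$ for all $r$ and $\norm{F_0}\le1/\sigma$. Taylor expansion of $F_0(v)$ about $v-e_1(v)q$ in the direction $q$ gives
$$F_0=G+e_1g+e_1^2G',\qquad G\in S_D,\quad g\in S_{D-1},\quad\norm G,\norm g,\norm{G'}\lesssim1/\sigma.$$
For $r\ge2$, we get $h_r=\nabla G(a_r)+g(a_r)e_1$. Evaluating these linear forms at $q$ shows that $g(a_r)=0$, and hence $\nabla G(a_r)=h_r$. At $a_1$, we get
$$h_1-\nabla G(a_1)=\mu_1\nabla g(a_1)+h'',\qquad h''=\bigl(g(a_1)+2\mu_1G'(a_1)\bigr)e_1+\mu_1^2\nabla G'(a_1).$$
The form $h''$ lies in $S_1$, because the other terms of the first equation do. Evaluating it at $q$ gives $g(a_1)+2\mu_1G'(a_1)=-\mu_1^2\partial_qG'(a_1)$. Therefore $|g(a_1)|\lesssim\delta/\sigma$ and $\norm{h''}\lesssim\delta^2/\sigma$.

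Now \eqref{eq:norms}, \eqref{eq:cost1} and \eqref{eq:cost2} yield $\cost(h_1-\nabla G(a_1))\lesssim1/(\sigma\delta)$. Adding the corresponding form to $G$ establishes \eqref{eq:goal}.
\end{proof}

\section{The dimension at which well-posedness is lost}

A generic map to $\RR^m$ is injective on the span of every subset of the factors whose image spans fewer than $m$ dimensions. Together with Proposition \ref{prop:minimal}, this leads to the first part of Theorem \ref{thm:threshold}. For the second part, we make the identity \eqref{eq:near} exact, at the price of obtaining only $K$ tensors of the form $vx^{D-1}$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
For a set $I$ of indices, let $n_I$ be the dimension of the span of $\fa_I=(a_r)_{r\in I}$.

For the first statement, let $\fa$ be well-posed. Almost surely, $P\fa_I$ spans a space of dimension $\min(m,n_I)$ for all $I$. Suppose that $P\fa$ is ill-posed for such a $P$, and take a minimal ill-posed subtuple $P\fa_I$. By Proposition \ref{prop:minimal}, its span has dimension at most $1+2(R-1)/D<m$. So $P$ is injective on the span of $\fa_I$. Well-posedness is invariant under linear isomorphisms and, by \cite[Theorem 1.1]{DBV}, does not depend on the ambient space. Hence $\fa_I$ is ill-posed, a contradiction. Thus $P\fa$ is almost surely well-posed.

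To make this quantitative, restrict $\fa$ to the product of unit spheres. Let $\Gamma(\fa,P)\ge0$ be the Gram determinant of the linear map $(w_r)\mapsto\sum_rw_r(Pa_r)^{D-1}$. It is a polynomial in $(\fa,P)$ and is bounded by a constant times $\sigma(P\fa)$. Its mean $\bar\Gamma(\fa)$ over $P$ is a polynomial that vanishes only where the continuous semialgebraic function $\sigma(\fa)$ does. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $\bar\Gamma(\fa)\ge c\,\sigma(\fa)^\gamma$ for some $c,\gamma>0$.

The functions $\Gamma(\fa,\cdot)/\bar\Gamma(\fa)$ lie on the $L^1$ unit sphere of a finite-dimensional space of polynomial functions on a Stiefel manifold. This manifold is connected because $m<R$, so each function on that sphere is nonzero almost everywhere. By compactness of the sphere, there is a $c_\rho>0$ such that each of them exceeds $c_\rho$ in absolute value with probability at least $1-\rho$. With this probability, $\sigma(P\fa)$ is at least a constant times $\sigma(\fa)^\gamma$. Now apply \eqref{eq:sigma}.

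For the second statement, put $e=1$ if $D$ is even and $e=2$ if $D$ is odd, and let $p=eD/2$. Take orthonormal vectors $x$ and $z_{i1},\dots,z_{ie}$ for $1\le i\le\lceil R/p\rceil$. In $V_i=\spn(x,z_{i1},\dots,z_{ie})$, consider the line or conic
$$c_i(\tau)=x+\tau z_{i1}+\dots+\tau^ez_{ie}.$$
The $i$th \emph{block} consists of $c_i(1),\dots,c_i(p)$. Let $\fa$ be the union of the blocks, with the last one shortened so that there are $R$ factors. As before, it makes no difference whether we work in the whole space or in the span of the factors. We claim that
\begin{equation}\label{eq:LP}
2|I|\le D(n_I-1)+1\qquad\text{whenever }|I|\ge2.
\end{equation}
Let $I$ contain $k_i$ points of block $i$. Any $e+1$ points of the curve $c_i$, possibly including $x$, are a basis of $V_i$. If all $k_i\le e$, then $n_I=|I|$ and \eqref{eq:LP} follows from $D\ge3$. Otherwise $x$ lies in the span of $\fa_I$ and $n_I=1+\sum_i\min(k_i,e)$. Then \eqref{eq:LP} follows from $2k_i\le D\min(k_i,e)$.

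By Proposition \ref{prop:minimal} and \eqref{eq:LP}, the tuple $\fa$ is well-posed. Moreover, \cite[Theorem 2]{LP} states for symmetric summands that \eqref{eq:LP} makes $\sum_ra_r^{\otimes D}$ the unique CPD of minimal length. In particular, it is a WD of rank $R$.

For a complete block $i$, let $W_i$ be the sum of the spaces $V_i\,a_r^{D-1}$ over its factors, and set
$$M_i=\{v\in V_i : vx^{D-1}\in W_i\}.$$
The curve $c_i(\tau)^D$ has degree $eD$, so it spans at most $eD+1=2p+1$ dimensions. Its $2p+2$ values and first derivatives at $\tau=0,1,\dots,p$ are therefore dependent. Those at $\tau=1,\dots,p$ are independent, since $\fa$ is well-posed. Hence $M_i\ne0$. If $D=3$, then $W_i$ has dimension $9$ in the $10$-dimensional space of symmetric tensors of order three over $V_i$, so $\dim M_i\ge2$. In all cases, $\sum_i\dim M_i\ge K$.

Let $m<K$. For every $P$, there are $v_i\in M_i$, not all zero, with $\sum_iPv_i=0$. Write each $v_ix^{D-1}$ as a sum of terms $w_ra_r^{D-1}$ over block $i$, with $w_r\in V_i$. Then
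$$\sum_r(Pw_r)(Pa_r)^{D-1}=0.$$
This relation is nontrivial if $P$ is injective on every $V_i$. For $m>e$, such maps are dense, so $\sigma(P\fa)=0$ for all $P$ by continuity. For $m\le e$, either $m=1$ and $R\ge2$, or $m=2$ and $R\ge D$. In both cases $Rm$ exceeds the dimension of the space of symmetric tensors over $\RR^m$, so $P\fa$ is ill-posed as well.
\end{proof}

\begin{remark}\normalfont
For even $D$, this example satisfies $\kappa(\fa)=O(\sqrt R)$, with a constant depending only on $D$. It suffices to check this for complete blocks $a_{ij}=x+jz_i$. Let $E=\sum_{i,j}w_{ij}a_{ij}^{D-1}$, where $w_{ij}=w'_{ij}+\sum_{l\ne i}w_{ijl}z_l$ and $w'_{ij}\in V_i$. For $l\ne i$ and $2\le s\le p+1$, the coefficient of $z_lz_i^sx^{D-1-s}$ in $E$ is $\binom{D-1}s\sum_jj^sw_{ijl}$. Inverting these Vandermonde systems gives $\sum w_{ijl}^2=O(\norm E^2)$. Modulo $x^D$, the part of $E$ that involves only $x$ and $z_i$ is
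$$\sum_jw'_{ij}a_{ij}^{D-1}+\Bigl(\sum_{l\ne i}\sum_jw_{lji}\Bigr)z_ix^{D-1}.$$
By Hermite interpolation, the first sum modulo $x^D$ determines the $w'_{ij}$. The Cauchy--Schwarz inequality then gives $\sum\norm{w'_{ij}}^2=O(R\norm E^2)$.
\end{remark}

\appendix

\section{The length of a minimal ill-posed decomposition}

In this section, we prove Proposition \ref{prop:minimal} by a linear version of Kneser's addition theorem. For coordinatewise products of vectors, that theorem is due to Mirandola and Z\'emor \cite{MZ}, and Li and Liu \cite{LL} applied it to minimal dependencies among powers of linear forms. A dependency among tangent spaces uses one tangent direction at each point, as in Chandler's lemma \cite[Lemma 2.9]{BB}. It leads to an algebra with nilpotent elements, which we have to control.

The first step is the standard linear Dyson transform \cite{HLX,BL}. For subspaces $S,T$ of an algebra, $ST$ denotes the span of all products. Subalgebras contain $1$.

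\begin{lemmaA}
Let $S$ and $T$ be subspaces containing $1$ of a finite-dimensional commutative real algebra. There are a subalgebra $B$ and a $B$-module $M$ with $S\subseteq M\subseteq ST$ and $\dim M+\dim B\ge\dim S+\dim T$.
\end{lemmaA}

\begin{proof}
We use induction on $\dim T$. The units in $S$ span $S$, since $s+c$ is a unit for all but finitely many scalars $c$. If $sT\subseteq S$ for every unit $s\in S$, take $M=S$ and let $B$ be generated by $T$. Otherwise, choose a unit $s\in S$ with $sT\not\subseteq S$, and put $S'=S+sT$ and $T'=T\cap s^{-1}S$. Both contain $1$, and their dimensions add up to $\dim S+\dim T$. Since $S'T'\subseteq ST$ and $\dim T'<\dim T$, the induction hypothesis for $(S',T')$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimal}]
Rescale the vectors $a_1,\dots,a_N$ so that they lie in an affine hyperplane not containing $0$, and regard forms as polynomials on it. We choose a nontrivial relation
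\begin{equation}\label{eq:rel}
\sum_r\bigl(c_rF(a_r)+\partial_{v_r}F(a_r)\bigr)=0\qquad\text{for all $F$ of degree at most $d$},
\end{equation}
with $v_r$ parallel to the hyperplane, in one of two ways.
\begin{enumerate}
\item If the $a_r^{D-1}$ are dependent, take $d=D-1$ and all $v_r=0$.
\item Otherwise, take $d=D$ and the relation that ill-posedness gives through \eqref{eq:dual}.
\end{enumerate}
In either case, no nontrivial relation of the same kind holds on a proper subset of the points, since that subset would be ill-posed. In particular, $(c_r,v_r)\ne0$ for all $r$.

Let $A=\prod_rA_r$, where $A_r=\RR[\epsilon]/(\epsilon^2)$ if $v_r\ne0$ and $A_r=\RR$ otherwise. The map $F\mapsto(F(a_r)+\epsilon\,\partial_{v_r}F(a_r))_r$ is an algebra homomorphism to $A$. Let $L$ be the image of the polynomials of degree at most one. Then $1\in L$ and $\dim L\ge n$. Relation \eqref{eq:rel} says that $L^d$ is annihilated by the nonzero functional
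$$\varphi\bigl((s_r+\epsilon s_r')_r\bigr)=\sum_r(c_rs_r+s_r').$$
We claim that
\begin{equation}\label{eq:growth}
\dim L^{j+1}\ge\dim L^j+n-1\qquad\text{for }1\le j<d.
\end{equation}

Suppose that this fails for some $j$. For a unit $u\in L$, apply Lemma A to $S=L^j$ and $T=u^{-1}L$. This gives a subalgebra $B_u$ of dimension at least two with $uB_uL^j\subseteq L^{j+1}$. Hence
$$\varphi(u\beta L^{d-1})=0\qquad\text{for all }\beta\in B_u.$$
If some nonzero $\beta\in B_u$ were nilpotent, we would be in the second case, and $u\beta=(\epsilon\beta_r)_r$ with scalars $\beta_r$ that are not all zero. Then $\sum_r\beta_rF(a_r)=0$ for all $F$ of degree at most $D-1$. This contradicts the independence of the $a_r^{D-1}$.

So $B_u$ embeds in $\RR^N$ by setting $\epsilon=0$. A subalgebra of $\RR^N$ of dimension at least two contains an idempotent other than $0$ and $1$, and therefore so does $B_u$. Such an idempotent $\iota$ of $A$ is the indicator of a proper nonempty subset of the points.

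It follows that the finitely many subspaces $L_\iota=\{u\in L:\varphi(u\iota L^{d-1})=0\}$ cover the units of $L$. The non-units lie in $N$ hyperplanes of $L$. A vector space over an infinite field is not a finite union of proper subspaces, so $L_\iota=L$ for some $\iota$. Then $\varphi(\iota L^d)=0$, which is a nontrivial relation of the form \eqref{eq:rel} on a proper subset of the points. This contradiction proves \eqref{eq:growth}.

Since $\varphi\ne0$, we obtain $\dim A\ge\dim L^d+1\ge d(n-1)+2$. In the second case, this gives $2N\ge D(n-1)+2$. In the first case, $\dim A=N$, and the resulting bound $N\ge(D-1)(n-1)+2$ is stronger.
\end{proof}

\end{document}
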